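# SHORT PROOFS OF TWO RECOVERY GUARANTEES FOR BLIND GRAPH MULTI-FILTER IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the identification of several graph filters from their noiseless responses to one unknown input, on a known graph with a diagonalizable shift. Zhu, Iglesias, Marques, and Segarra gave two recovery guarantees for this problem. When the orders are known and the filters have no common root, $L_{\max}+L_{\min}-1$ distinct excited frequencies determine the filters up to scale, where $L_{\max}$ and $L_{\min}$ are the extreme orders. When only upper bounds on the orders are known, a weighted $\ell_1$ program recovers the normalized filters under a rank condition and a matrix-norm condition. We prove both results under their original hypotheses, each in a few lines. The first proof reduces one fraction to lowest terms and needs no separate case for repeated roots. The second rests on one identity for null vectors and needs neither a dual certificate nor an external recovery theorem.

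***Index Terms***— blind identification, graph filter, cross relation, null space property

## 1. INTRODUCTION

A linear diffusion over a network can be described by a graph filter, that is, a polynomial in a matrix that encodes the links [1]. Learning the diffusion without knowing its initial state is then a blind identification problem, which can be approached by assuming a sparse input [2]. If several diffusions start from the same state, one can instead eliminate the input by comparing the outputs in pairs. For time signals, this is the cross-relation method of Xu, Liu, Tong, and Kailath [3].

Zhu, Iglesias, Marques, and Segarra [4] carried this method over to graphs and obtained two main results, which reappear in the journal version [5]. The first is an identifiability theorem for known filter orders [4, Prop. 2]. Its proof matches the roots of a true filter with those of a candidate and covers simple roots. The case of repeated roots is omitted in [4] and has its own appendix in [5]. Related results for time signals include a short proof of the Sylvester rank criterion for coprime channels [6] and the identification of two coprime filters of length $L$ from $2L-1$ Fourier samples [7].

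The second result concerns sparse recovery for unknown orders [4, Prop. 4]. Its hypothesis comes from the construction of a dual certificate [5], an approach also used in topology inference [8, 9]. In that approach, one invokes the uniqueness theorem of Zhang, Yan, and Yin [10], builds the required certificate by solving an auxiliary minimum-norm problem, and then bounds the certificate.

**Contributions and paper outline.** We give short, complete proofs of both results.

For known orders, we keep the opening degree count of [4] and replace both cases of the root matching by a single reduction to lowest terms. This device is classical. It is the one-dimensional case of the theory of minimal polynomial bases [11], and the rational-subspace viewpoint was used for blind identification in [12]. None of that theory is needed here.

For unknown orders, the simplification is larger. We observe that the matrix in the hypothesis of [4], once transposed, computes the on-support entries of any null vector from its off-support entries. To our knowledge, this direct use of the hypothesis is new. It removes the theorem of [10], the auxiliary problem, and the certificate. The remaining step is the triangle inequality, used as in the standard null space argument [13, Ch. 4].

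Section 2 sets up the model, Section 3 contains the proofs, Section 4 gives two examples, and Section 5 concludes. No result from the references is used in the proofs.

## 2. PRELIMINARIES

We recall the model of [4] and write its linear system entry by entry.

**Graph signals and filters.** Let $\mathbf S=\mathbf V\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\mathbf V^{-1}$ be a real diagonalizable graph shift operator. Its eigenvalues may be complex or repeated. The frequency representation of a signal $\mathbf x\in\mathbb R^N$ is $\tilde{\mathbf x}=\mathbf V^{-1}\mathbf x$. As in [4], a filter of order $L$ is a matrix $p(\mathbf S)$, where $p$ is a real polynomial of degree $L-1$.

Consider $M\ge2$ filters $p_1,\dots,p_M$ of orders $L_1,\dots,L_M$, with outputs $\mathbf y^{(i)}=p_i(\mathbf S)\mathbf x$. Diagonalizing $\mathbf S$ gives

$$\tilde y^{(i)}_n=p_i(\lambda_n)\,\tilde x_n. \tag{1}$$

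Let $\Omega$ be a largest set of indices $n$ for which $\tilde x_n\neq0$ and the $\lambda_n$ are distinct. Thus $|\Omega|$ counts the frequencies that the input excites.

**Cross relations.** Fix integers $Q_i\ge L_i$. A *candidate* is a vector $\mathbf g$ that stacks the coefficients, in increasing powers, of polynomials $q_1,\dots,q_M$ with $\deg q_i<Q_i$. Let $\boldsymbol\Theta$ be the block Vandermonde matrix that sends $\mathbf g$ to the values $q_i(\lambda_n)$. The data matrix $\tilde{\mathbf Y}$ of [4] combines these values so that the entries of $\tilde{\mathbf Y}\boldsymbol\Theta\mathbf g$ are

$$\tilde y^{(j)}_n q_i(\lambda_n)-\tilde y^{(i)}_n q_j(\lambda_n)=\tilde x_n\,(p_jq_i-p_iq_j)(\lambda_n), \tag{2}$$

for $i<j$ and $1\le n\le N$. The equality follows from (1). The right-hand side vanishes when $q_i=p_i$ for all $i$, so the true filters always give a null vector of $\tilde{\mathbf Y}\boldsymbol\Theta$.

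## 3. JOINT RECOVERY OF THE FILTERS

Both guarantees address the following task.

**Problem 1** *Determine $p_1,\dots,p_M$, up to a common scalar factor, from $\mathbf S$ and $\mathbf y^{(1)},\dots,\mathbf y^{(M)}$ alone.*

The scalar cannot be determined, since it can be absorbed into $\mathbf x$. Section 3.1 assumes that the orders are available, whereas Section 3.2 assumes only upper bounds on them.

### 3.1. Known filter orders

Take $Q_i=L_i$, write $\boldsymbol\Psi$ for the corresponding matrix $\boldsymbol\Theta$, and let $\mathbf h$ stack the true coefficients. Let $L_{\min}$ and $L_{\max}$ be the smallest and largest orders. The next statement is [4, Prop. 2], also [5, Th. 1].

**Proposition 1** *The null space of $\tilde{\mathbf Y}\boldsymbol\Psi$ is spanned by $\mathbf h$, provided that:*

*i) $|\Omega|\ge L_{\max}+L_{\min}-1$, and*

*ii) no complex number is a root of all of $p_1,\dots,p_M$.*

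**Proof:** Number the filters so that $L_1=L_{\min}$, and let $\tilde{\mathbf Y}\boldsymbol\Psi\mathbf g=\mathbf 0$. Each polynomial $p_jq_1-p_1q_j$ has degree at most $L_{\max}+L_{\min}-2$ and, by (2), vanishes at $|\Omega|$ distinct points. By *i)*, it is zero.

Hence the fractions $q_j/p_j$ are all equal. Write their common value in lowest terms as $a/b$, so that the polynomials $a$ and $b$ share no root (zero is written $0/1$). Then

$$b\,q_j=a\,p_j,\qquad j=1,\dots,M. \tag{3}$$

A root of $b$ would be a root of every $p_j$. By *ii)*, $b$ has no complex root and is therefore a nonzero constant. Since $\deg q_1\le\deg p_1$, equation (3) forces $a$ to be constant too. Thus $\mathbf g=(a/b)\mathbf h$. □

The argument in [4] shows that every root of $p_1$ is a root of $q_1$. To deduce proportionality from this, one must also compare multiplicities. The proof above shows instead that $b$ has no roots at all, so there are no multiplicities to compare.

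The spectrum of $\mathbf S$ is used only in the first paragraph of the proof. For an arbitrary square $\mathbf S$, the cross relations $q_i(\mathbf S)\mathbf y^{(j)}=q_j(\mathbf S)\mathbf y^{(i)}$ read $(p_jq_i-p_iq_j)(\mathbf S)\mathbf x=\mathbf 0$. The same proof therefore applies to these relations if *i)* is replaced by linear independence of $\mathbf x,\mathbf S\mathbf x,\dots,\mathbf S^{L_{\max}+L_{\min}-2}\mathbf x$.

### 3.2. Unknown filter orders

Now allow any $Q_i\ge L_i$, and let $\bar{\mathbf h}$ stack the true coefficients, with the $i$th block padded by zeros to length $Q_i$. As in [4], we assume that the first entry of $\bar{\mathbf h}$ is nonzero and choose the scale so that $\bar h_1=1$. For a diagonal matrix $\boldsymbol\Delta$ of positive weights, the estimator of [4] solves

$$\min_{\mathbf g}\ \|\boldsymbol\Delta\mathbf g\|_1\quad\text{s.t.}\quad\tilde{\mathbf Y}\boldsymbol\Theta\mathbf g=\mathbf 0,\quad g_1=1. \tag{4}$$

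The subscript $(-1)$ deletes the first entry of a vector. Let $\boldsymbol\Phi$ be $\tilde{\mathbf Y}\boldsymbol\Theta$ without its first column, and let $\mathbf D$ be $\boldsymbol\Delta$ without its first row and column. Let $\mathcal I$ be the support of $\bar{\mathbf h}_{(-1)}$ and $\mathcal I^c$ its complement. An index set used as a subscript selects entries of a vector or columns of a matrix, and $\mathbf I$ is the identity. For $\delta>0$, define

$$\mathbf A=\boldsymbol\Phi\mathbf D^{-1},\qquad \mathbf G=\delta^{-2}\mathbf A^\top\mathbf A+\mathbf I_{\mathcal I^c}\mathbf I_{\mathcal I^c}^\top,\qquad \mathbf T=\mathbf I_{\mathcal I^c}^\top\mathbf G^{-1}\mathbf I_{\mathcal I}. \tag{5}$$

The quantity used in [4] is $\psi=\|\mathbf T\|_\infty$, the largest absolute row sum of $\mathbf T$ (zero if $\mathbf T$ is empty).¹ Every column of $\mathbf T^\top$ has $\ell_1$ norm at most $\psi$, so $\|\mathbf T^\top\mathbf z\|_1\le\psi\|\mathbf z\|_1$ for all $\mathbf z$. The next statement is [4, Prop. 4], also [5, Th. 4].

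**Proposition 2** *The vector $\bar{\mathbf h}$ is the unique minimizer of (4), provided that:*

*i) $\mathrm{rank}(\boldsymbol\Phi_{\mathcal I})=|\mathcal I|$, and*

*ii) $\psi<1$ for some $\delta>0$.*

**Proof:** By *i)*, the form $\mathbf v^\top\mathbf G\mathbf v=\delta^{-2}\|\mathbf A\mathbf v\|_2^2+\|\mathbf v_{\mathcal I^c}\|_2^2$ vanishes only at $\mathbf v=\mathbf 0$. So $\mathbf G=\mathbf G^\top$ is invertible.

By (2), $\bar{\mathbf h}$ is feasible. For any feasible $\mathbf g$, put $\mathbf u=\mathbf D\bar{\mathbf h}_{(-1)}$ and $\mathbf v=\mathbf D(\mathbf g-\bar{\mathbf h})_{(-1)}$. Since $g_1=\bar h_1$, we have $\mathbf A\mathbf v=\mathbf 0$, and hence $\mathbf G\mathbf v=\mathbf I_{\mathcal I^c}\mathbf v_{\mathcal I^c}$. Multiplying by $\mathbf I_{\mathcal I}^\top\mathbf G^{-1}$ gives

$$\mathbf v_{\mathcal I}=\mathbf T^\top\mathbf v_{\mathcal I^c}. \tag{6}$$

Because $\mathbf u$ is supported on $\mathcal I$, the cost of $\mathbf g$ minus the cost of $\bar{\mathbf h}$ is

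$$\|\mathbf u+\mathbf v\|_1-\|\mathbf u\|_1\ \ge\ \|\mathbf v_{\mathcal I^c}\|_1-\|\mathbf v_{\mathcal I}\|_1\ \ge\ (1-\psi)\|\mathbf v_{\mathcal I^c}\|_1. \tag{7}$$

By *ii)*, this is positive unless $\mathbf v_{\mathcal I^c}=\mathbf 0$. In that case (6) gives $\mathbf v=\mathbf 0$, that is, $\mathbf g=\bar{\mathbf h}$. □

Identity (6) explains the hypothesis. A feasible perturbation that adds one unit of cost outside the support can save at most $\psi$ units on the support. Controlling null vectors through a linear identity is a familiar idea in sparse recovery. Tropp's exact recovery condition [14] corresponds to $\mathbf v_{\mathcal I}=-(\mathbf A_{\mathcal I})^\dagger\mathbf A_{\mathcal I^c}\mathbf v_{\mathcal I^c}$, where $\dagger$ denotes the pseudoinverse, and the verifiable conditions of [15] are of a similar kind. What we add is that the matrix $\mathbf T$ of [4] already supplies such an identity.

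Relations (6) and (7) hold for every null vector of $\mathbf A$, whatever the origin of $\mathbf A$. They therefore also yield a noise bound of the type given in [5, Th. 5]. This is not needed for Propositions 1 and 2. Write $K=\sum_iQ_i-1$.

**Proposition 3** *Let $\tilde{\mathbf Y}$ be formed from noisy outputs, with $\|\tilde{\mathbf Y}\boldsymbol\Theta\bar{\mathbf h}\|_2\le\epsilon$. Suppose that the resulting $\boldsymbol\Phi$ satisfies both conditions of Proposition 2. If the first constraint in (4) is relaxed to $\|\tilde{\mathbf Y}\boldsymbol\Theta\mathbf g\|_2\le\epsilon$, then every minimizer $\mathbf g$ obeys*

$$\|\boldsymbol\Delta(\mathbf g-\bar{\mathbf h})\|_1\le\frac{4\sqrt K\,\|\mathbf D\boldsymbol\Phi^\dagger\|_2}{1-\psi}\,\epsilon. \tag{8}$$

**Proof:** Let $\mathbf e=(\mathbf g-\bar{\mathbf h})_{(-1)}$. Both $\mathbf g$ and $\bar{\mathbf h}$ are feasible, so $\|\boldsymbol\Phi\mathbf e\|_2\le2\epsilon$. Write $\mathbf D\mathbf e=\mathbf v+\mathbf w$ with $\mathbf w=\mathbf D\boldsymbol\Phi^\dagger\boldsymbol\Phi\mathbf e$. Then $\mathbf A\mathbf v=\mathbf 0$ and $\|\mathbf w\|_1\le2\sqrt K\|\mathbf D\boldsymbol\Phi^\dagger\|_2\,\epsilon$.

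With $\mathbf u$ as before, optimality gives $\|\mathbf u+\mathbf v+\mathbf w\|_1\le\|\mathbf u\|_1$. Hence (7) yields $(1-\psi)\|\mathbf v_{\mathcal I^c}\|_1\le\|\mathbf w\|_1$. By (6),

$$\|\boldsymbol\Delta(\mathbf g-\bar{\mathbf h})\|_1=\|\mathbf v+\mathbf w\|_1\le(1+\psi)\|\mathbf v_{\mathcal I^c}\|_1+\|\mathbf w\|_1\le\frac{2\|\mathbf w\|_1}{1-\psi},$$

and (8) follows. □

¹ For complex matrices, read $\top$ as the conjugate transpose. If it is read as the plain transpose, condition *ii)* presupposes that $\mathbf G^{-1}$ exists. The first paragraph of the proof of Proposition 2 is then dropped, and everything else is unchanged.

## 4. NUMERICAL EXAMPLES

Both examples are exact and can be checked by hand.

For known orders, take $p_1=z^2(z-1)$, $p_2=z(z+1)^2$, and $p_3=(z-1)^2(z+1)$, with $|\Omega|\ge7$. Every filter has a double root, so the simple-root argument of [4] does not apply. Every pair shares a root, so a result for two coprime channels does not apply either. In (3), however, a root of $b$ would have to lie in $\{0,1\}\cap\{0,-1\}\cap\{1,-1\}$. This set is empty, and the filters are identifiable.

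For unknown orders, let $p_1=p_2=1$ and $\tilde{\mathbf x}=[1,0,\dots,0]^\top$, with $\lambda=\lambda_1$ real. Choose $Q_1=1$, $Q_2=2$, and $\boldsymbol\Delta=\mathrm{diag}(1,1,\omega)$, so that $\bar{\mathbf h}=[1,1,0]^\top$. With $t=\lambda/\omega$, the only nonzero row of $\mathbf A$ is $-[1,\ t]$, and

$$\mathbf G^{-1}=\begin{bmatrix}\delta^2+t^2&-t\\-t&1\end{bmatrix},\qquad\psi=|t|.$$

Identity (6) reads $v_1=-tv_2$. On the feasible set, the cost is $1+|1-\lambda g_3|+\omega|g_3|$, and $g_3=0$ is its unique minimizer exactly when $\omega>|\lambda|$. Recovery thus holds here if and only if $\psi<1$, so the strict inequality in Proposition 2 cannot be relaxed.

## 5. CONCLUSIONS

We have proved the two recovery guarantees of [4] from first principles and under their original hypotheses. For known orders, a degree count and a reduced fraction handle all root multiplicities at once. For unknown orders, identity (6) replaces the dual-certificate argument, and it also gives an error bound when the hypotheses hold for the noisy data matrix. Since (6) uses nothing specific to graph filters, it may shorten other recovery proofs based on conditions of the same form.
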